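\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\rS}{\rho_{\mathrm S}}
\newcommand{\rT}{\rho_{\mathrm T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nT}[1]{\|#1\|_{\mathrm T}}
\newcommand{\nH}[1]{\|#1\|_{\HH}}

\title{The Price of Unknown Importance Weights in Misspecified Regression:\\ Minimax Rates and a Threshold at the Embedding Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

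\begin{document}
\maketitle

\begin{abstract}
Under covariate shift with a bounded density ratio, well-specified kernel regression attains the optimal rate without importance weights. We show that in misspecified regression the weights carry information that no estimator can recover from the sample, and we determine how much. Let $2r<1$ be the source exponent, $\beta$ the eigenvalue decay rate and $\alpha$ the embedding exponent. Without weights, the minimax rate is the classical one with $2r$ replaced by $\theta=(2r-\alpha)_+/(1-\alpha)$. Uniform consistency is therefore possible exactly when $2r>\alpha$. Below this threshold no number of unlabeled target inputs helps, even for Sobolev kernels. More generally, for weights known up to any Hellinger error we find the minimax rate up to a logarithmic factor, and attain it with an estimator that has no tuning parameters. The rate identifies the accuracy at which estimated weights are as good as exact ones. Weighted spectral algorithms, like all estimators linear in the outputs, need polynomially more accurate weights. The upper bounds hold for every Mercer kernel, and the matching lower bounds hold for one fixed kernel.
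\end{abstract}

\section{Introduction}

A predictor is often trained on one population and used on another. Under \emph{covariate shift}, the two populations have different input distributions and the same conditional distribution of the output. The standard correction, importance weighting \cite{Shi}, multiplies each training loss by the ratio of the target density to the source density. This ratio is rarely known. Two questions are therefore basic: are the weights needed at all, and if so, how accurately must they be known?

We study both questions for least squares regression. Let $\X$ be a compact metric space with source and target input distributions $\rS$ and $\rT$, and let $w=\mathrm d\rT/\mathrm d\rS$. We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\rS$ and $\E[y_i\mid x_i]=f_\rho(x_i)$. The risk of an estimator $\widehat f$ is $\E\nT{\widehat f-f_\rho}^2$, where $\nT{\cdot}$ is the norm of $L^2(\rT)$. Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$, let $\HH$ be its reproducing kernel Hilbert space (RKHS), and write $K_x=K(\cdot,x)$. Regularity is measured through the target integral operator
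\[
L_Kg=\int g(x)K_x\dd\rT(x).
\]
The problem is \emph{well-specified} if $f_\rho\in\HH$, and \emph{misspecified} if this is not assumed. Given a weight function $v$ and a filter $g_\lambda$, such as $g_\lambda(t)=(t+\lambda)^{-1}$, the weighted spectral algorithm is
\begin{equation}\label{eq:spectral}
\widehat f=g_\lambda\Big(\frac1n\sum_{i=1}^nv(x_i)K_{x_i}\otimes K_{x_i}\Big)\,\frac1n\sum_{i=1}^nv(x_i)y_iK_{x_i}.
\end{equation}

Over a ball of $\HH$ and for bounded $w$, the choice $v\equiv1$ is already optimal \cite{MPW}. For misspecified problems, Liu and Guo \cite{LG} proved convergence rates for \eqref{eq:spectral} with the exact weights $v=w$. For bounded $w$ their rates are optimal when the source exponent exceeds the embedding index. Gogolashvili et al.\ \cite{Gog} showed that unweighted ridge regression can converge to the wrong projection of $f_\rho$. These results concern particular algorithms. They leave open whether another method could do without the weights.

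Our contributions are as follows.
\begin{enumerate}
\item We determine the minimax rate without weights (Corollary~\ref{cor:none}). It is polynomially slower than the rate with weights throughout the misspecified range. The embedding index, which enters \cite{LG} through concentration estimates, turns out to be the threshold for uniform consistency.
\item We determine the minimax rate, up to a factor $\log^3n$, for weights of any given accuracy (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The density ratio may be unbounded and need not be smooth.
\item We find the corresponding rate for linear estimators (Theorem~\ref{thm:linear}). It shows that inserting estimated weights into \eqref{eq:spectral} can be polynomially suboptimal for every filter and every truncation of the weights.
\end{enumerate}

Section~\ref{sec:main} states the assumptions and results. Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:proof} contains the proofs, which use auxiliary lemmas from the Appendix.

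\section{Main Results}\label{sec:main}

Fix a constant $\Lambda\ge1$. The first four assumptions describe the regression problem and follow \cite{LG}.

\begin{assumption}[Density ratio]\label{as:w}
We have $w>0$ $\rS$-almost everywhere, and $\int e^{w/\Lambda}\dd\rT\le2$.
\end{assumption}

The moment condition of \cite{Gog,LG} gives $\int w^k\dd\rT\le\frac12(k+1)!L^{k-1}\sigma^2$ for all $k\ge1$, so it implies this exponential bound for some $\Lambda$. Positivity of $w$ makes ``almost everywhere'' mean the same under both distributions. Without it, the assumptions below would say nothing about $f_\rho$ on $\{w=0\}$. No positive lower bound on $w$ is imposed.

\begin{assumption}[Source condition]\label{as:source}
We have $|y|\le1$, and $f_\rho=L_K^ru_\rho$ with $0<r<1/2$ and $\nT{u_\rho}^2\le\Lambda$.
\end{assumption}

Let $(t_j,e_j)$ be the positive eigenvalues of $L_K$ and their orthonormal eigenfunctions. The interpolation norm is $\|\sum_jc_je_j\|_{[\HH]^\gamma}^2=\sum_jt_j^{-\gamma}c_j^2$, so the source condition reads $\|f_\rho\|^2_{[\HH]^{2r}}\le\Lambda$. Define the leverage function and the effective dimension by
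\[
\NN_x(\lambda)=\langle K_x,(L_K+\lambda)^{-1}K_x\rangle_\HH=\sup_{0\ne g\in\HH}\frac{g(x)^2}{\nT g^2+\lambda\nH g^2},
\qquad
\NN(\lambda)=\int\NN_x(\lambda)\dd\rT=\sum_j\frac{t_j}{t_j+\lambda}.
\]

\begin{assumption}[Capacity]\label{as:cap}
For some $\beta>1$, $\NN(\lambda)\le\Lambda\lambda^{-1/\beta}$ for all $\lambda>0$.
\end{assumption}

\begin{assumption}[Embedding]\label{as:emb}
For some $\alpha\in[1/\beta,1)$ and almost every $x$, $\NN_x(\lambda)\le\Lambda\lambda^{-\alpha}$ for all $\lambda>0$.
\end{assumption}

Assumption~\ref{as:cap} follows from $t_j\lesssim j^{-\beta}$. The embedding index $\alpha_0$ is the infimum of the $\gamma\ge1/\beta$ for which $[\HH]^\gamma$ embeds into $L^\infty$ \cite{FS,ZLL}. It is also the infimum of the exponents allowed in Assumption~\ref{as:emb}. The present form admits the endpoint $\alpha=1/\beta$ for Sobolev kernels.

The last assumption describes what is known about the shift.

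\begin{assumption}[Accuracy of the weights]\label{as:v}
The estimator is given a function $v\colon\X\to[0,\infty)$, independent of the sample, such that $\int(\sqrt v-\sqrt w)^2\dd\rS\le\eps$, where $\eps\in[0,2]$.
\end{assumption}

This holds whenever $\|v-w\|_{L^1(\rS)}\le\eps$. Exact weights correspond to $\eps=0$. The value $\eps=2$ means no information, because $v\equiv1$ is then always admissible.

From now on we write
\[
s=2r,\qquad b=1/\beta,\qquad \theta=\frac{(s-\alpha)_+}{1-\alpha}\in[0,s),
\]
and define the three rates
\[
\Psi_0=n^{-\frac s{s+b}},\qquad
\Psi_1=\eps^{\frac{(1-\theta)b}{\theta+b}}\,n^{-\frac\theta{\theta+b}},\qquad
\Psi_2=\eps^{1-\frac{\alpha\theta}{\theta+\alpha}}\,n^{-\frac\theta{\theta+\alpha}}.
\]
Here $\Psi_0$ is the classical rate without shift. If $s\le\alpha$, then $\Psi_1=\Psi_2=\eps$. The constants $c$, $C$ and those implied by $\lesssim$ depend only on $r,\beta,\alpha,\Lambda,\kappa$.

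\begin{theorem}\label{thm:upper}
For every Mercer kernel there is an estimator, depending only on $K$, $v$ and the sample, such that under Assumptions~\ref{as:w}--\ref{as:v} and for all $n\ge3$,
\[
\E\nT{\widehat f-f_\rho}^2\le C\big(\Psi_0+\min\{\Psi_1,\Psi_2\}\big)\log^3n .
\]
\end{theorem}

The matching lower bound uses the linear kernel $K(x,x')=\langle x,x'\rangle$ on the compact set
\[
\X_\alpha=\{x\in\ell^2:\ x\text{ has at most two nonzero coordinates, and }x_i^2\le i^{1-1/\alpha}\text{ for all }i\}.
\]
Let $\mathcal P(\eps)$ be the class of problems on $\X_\alpha$ that satisfy Assumptions~\ref{as:w}--\ref{as:emb} with $\Lambda=20$ and have $w\le2$, $v\equiv1$ and $\|v-w\|_{L^1(\rS)}\le\eps$.

\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $\eps\in[0,2]$, every estimator, even one that knows $\rS$, satisfies
\[
\sup_{\mathcal P(\eps)}\E\nT{\widehat f-f_\rho}^2\ge c\big(\Psi_0+\min\{\Psi_1,\Psi_2\}\big).
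\]
If $s\le\alpha$, this remains true, with the same $c$, when the estimator also receives any finite number $m$ of independent inputs from $\rT$.
\end{theorem}

Call an estimator \emph{linear} if $\widehat f(x)=\sum_ia_i(x)y_i$ with coefficients that do not depend on the outputs. This covers \eqref{eq:spectral} with any filter, regularization parameter and weights chosen without looking at the outputs.

\begin{theorem}\label{thm:linear}
Let $s>\alpha$. Every linear estimator, even one that knows $\rS$, satisfies
\[
\sup_{\mathcal P(\eps)}\E\nT{\widehat f-f_\rho}^2\ge c(\Psi_0+\Psi_1).
\]
Conversely, let $K$ be any Mercer kernel, and suppose that Assumptions~\ref{as:w}--\ref{as:v} hold with $v\le\Lambda$ and $w\le\Lambda v$. Let $\widehat f(x)$ be the value at $x$ of the minimizer over $g\in\HH$ of
\begin{equation}\label{eq:vaw}
\sum_{i=1}^nv(x_i)(g(x_i)-y_i)^2+v(x)g(x)^2+(n+1)\lambda\nH g^2 .
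\end{equation}
For a suitable $\lambda$, this linear estimator has risk at most $C(\Psi_0+\Psi_1)$.
\end{theorem}

Take $\eps=2$ and $v\equiv1$. Then $\Psi_0\lesssim\Psi_1\lesssim\Psi_2$, and Theorems~\ref{thm:lower} and~\ref{thm:linear} give a rate with no logarithmic gap.

\begin{corollary}[No weights]\label{cor:none}
Let $\Lambda\ge20$, and consider the problems that satisfy Assumptions~\ref{as:w}--\ref{as:emb} and $w\le\Lambda$. The minimax risk of estimators that use only the source sample is at most a constant times
\[
n^{-\frac{\theta}{\theta+1/\beta}},\qquad\theta=\frac{(2r-\alpha)_+}{1-\alpha},
\]
for every kernel, and is of exactly this order on $\X_\alpha$. There it tends to zero if and only if $2r>\alpha$.
\end{corollary}

As $r\uparrow1/2$ the loss disappears, in agreement with \cite{MPW}. Comparing $\Psi_1$ and $\Psi_2$ with $\Psi_0$ answers the second question of the introduction.

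\begin{corollary}[Critical accuracy]\label{cor:acc}
Let $\eps=n^{-a}$. On $\mathcal P(\eps)$, the rate $\Psi_0$ is attainable up to logarithmic factors if and only if
\[
a\ge\frac{\min\{s,\alpha\}-\theta b/s}{s+b}.
\]
This condition is sufficient for every kernel under Assumptions~\ref{as:w}--\ref{as:v}. For $s>\alpha$, linear estimators attain $\Psi_0$ on $\mathcal P(\eps)$ if and only if $a\ge\alpha/(s+b)$.
\end{corollary}

For example, let $\beta=2$, $\alpha=1/2$ and $r=3/8$. The rate is $n^{-3/5}$ with exact weights and $n^{-1/2}$ without weights. An error $\eps=n^{-2/15}$ is small enough to recover $n^{-3/5}$, whereas linear estimators need $\eps\lesssim n^{-2/5}$.

The failure below the embedding index also occurs for standard kernels.

\begin{theorem}\label{thm:sob}
Let $\HH$ be the Sobolev space $H^\nu([0,1]^d)$ with $\nu>d/2$, up to equivalence of norms, and let $2r<\alpha=1/\beta=d/(2\nu)$. There is a $\Lambda$, depending only on $K$ and $r$, with the following property. For all $n$, $m$ and $\eps$, every estimator based on $n$ source pairs and $m$ target inputs has risk at least $\eps/64$ on some problem that satisfies Assumptions~\ref{as:w}--\ref{as:v} with $w\le2$ and $v\equiv1$.
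\end{theorem}

\section{Related Work and Discussion}\label{sec:related}

Without shift, the rate $\Psi_0$ goes back to Caponnetto and De Vito \cite{CDV} in the well-specified case. Embedding conditions extend it to misspecified problems \cite{FS,ZLL}. Under covariate shift, unweighted methods are optimal in several models whose smoothness does not depend on the target distribution \cite{KM,MPW}, and in \cite{KM} knowing both marginals does not improve the rate. Our setting differs because, for $r<1/2$, the space $[\HH]^{2r}$ depends on $\rT$. The function $f_\rho$ may be rough where $w$ is small, and the weights tell the estimator where that is. Theorem~\ref{thm:lower} exploits small values of $w$, and all of its problems have $w\le2$.

The closest works are the following; see also Table~\ref{tab}.
\begin{itemize}
\item Liu and Guo \cite{LG} supply the model. They use exact or truncated exact weights and compare their rates with the lower bound without shift. For $\eps=0$, Theorem~\ref{thm:upper} gives $\Psi_0\log^3n$ also in the range $2r\le\alpha_0$, where their rates are slower. Their bounds, however, hold with high probability and in interpolation norms, which we do not treat.
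\item Gizewski et al.\ \cite{Giz} and Liu, Fan, Shi and Guo \cite{LFSG} insert estimated weights into spectral algorithms. They give sufficient conditions for convergence rates when $f_\rho\in\HH$. Wang \cite{Wang} and Yamamoto and Wainwright \cite{YW} use target inputs in place of weights. The former assumes $f_\rho\in\HH$, and the explicit rates of the latter assume a smooth relative density ratio. Theorem~\ref{thm:sob} shows that some further assumption is unavoidable below the embedding index.
\item Ben-David and Urner \cite{BU} proved that domain adaptation in classification can be hard despite a bounded density ratio and unlabeled target data. Our argument for $s\le\alpha$ uses their idea of hiding the target in a large domain. The kernel construction, and the rates it yields above the threshold, are new to our knowledge.
\item Amortila, Cao and Krishnamurthy \cite{ACK} showed, for finite classes, that ignoring small disagreements between predictors prevents an $L^\infty$ approximation error from being amplified by the shift. The enlarged intervals in Section~\ref{sec:upper} are based on that idea.
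\end{itemize}

\begin{table}[t]
\centering\small
\caption{Kernel regression under covariate shift}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Misspecified & Weights & Minimax cost of inexact weights\\
\midrule
\cite{MPW} & no & exact or none & none for bounded $w$\\
\cite{Giz,LFSG} & no & estimated & upper bounds only\\
\cite{Gog} & projection of $f_\rho$ & arbitrary & upper bounds only\\
\cite{LG} & yes & exact & not considered\\
This paper & yes & any accuracy & determined up to $\log^3n$\\
\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed. Treating $v$ as a black box with a given error follows structure-agnostic estimation \cite{BKW}. Our aggregation rule is a form of defensive forecasting \cite{VTS} with specialist experts \cite{FSSW}. Short descriptions of functions by perceptron updates appear in \cite{Zhang}, and determinantal selection of kernel columns in \cite{DKM}. The estimator \eqref{eq:vaw} is a weighted version of that of Vovk \cite{Vovk} and Azoury and Warmuth \cite{AW}, and we analyze it by leave-one-out as in \cite{FW}. The gap between linear and nonlinear estimators has the same cause as in Besov spaces \cite{DJ}: the difficult region is small and its location is unknown.

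The results have three limitations. The bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by $\log^3n$. The estimator of Theorem~\ref{thm:upper}, unlike \eqref{eq:vaw}, is not computationally efficient. Finally, for $s\ge\alpha$ the lower bounds concern the kernel on $\X_\alpha$, and particular kernels may allow faster rates.

\section{Proof of Main Theorems}\label{sec:proof}

We first fix notation used in all the proofs. Write $f=f_\rho$, and let $\Sigma=\int K_x\otimes K_x\dd\rT$ be $L_K$ acting on $\HH$. Put $\lambda_0=n^{-1/(s+b)}$, so that $\Psi_0=\lambda_0^s=\lambda_0^{-b}/n$. Let $f_\tau\in\HH$ be the projection of $f$ onto the eigenfunctions with $t_j>\tau$. By Lemma~\ref{lem:approx},
\begin{equation}\label{eq:approx}
\nT{f-f_\tau}^2\le\Lambda\tau^s,\qquad\nH{f_\tau}^2\le\Lambda\tau^{s-1},\qquad\|f-f_\tau\|_\infty^2\lesssim\tau^{s-\alpha}\ \text{ if }s>\alpha .
\end{equation}
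Let $F=\{v>4w\}\cup\{w>4v\}$ be the set where the weights are badly wrong. On $F$ we have $(\sqrt v-\sqrt w)^2\ge(v+w)/5$, so
\begin{equation}\label{eq:bad}
\int_F(v+w)\dd\rS\le5\eps .
\end{equation}

Suppose that $s>\alpha$, so that $s=\theta+\alpha(1-\theta)$. For $\eps>0$, there are $\lambda_1,\lambda_2>0$ with
\begin{equation}\label{eq:scales}
\Psi_1=\eps^{1-\theta}\lambda_1^\theta=\lambda_1^{-b}/n,\qquad
\Psi_2=\eps^{1-\theta}\lambda_2^\theta=\eps\lambda_2^{-\alpha}/n .
\end{equation}
The scale $\lambda_1$ decreases in $\eps$ and equals $\lambda_0$ at $\eps=\lambda_0^\alpha$. Hence $\Psi_1\le\Psi_0$ if $\eps\le\lambda_0^\alpha$. If $\eps>\lambda_0^\alpha$, then $\lambda_1\le\lambda_0$ and $\lambda_1,\lambda_2\gtrsim n^{-C}$. In that case, for any $\lambda\le\lambda_0$, the level $\tau=(\lambda/\eps)^{1/(1-\alpha)}$ satisfies
\begin{equation}\label{eq:tau}
\tau\le\lambda_0,\qquad\eps\tau^{s-\alpha}=\lambda\tau^{s-1}=\eps^{1-\theta}\lambda^\theta .
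\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The estimator aggregates interval-valued predictors. We first show that its risk is small as soon as one predictor with a short description is close to $f$ in two senses: in $L^2(\rT)$, and uniformly outside a set of small source measure. We then construct such a predictor.

A \emph{candidate} is a pair $(\omega,I)$ of measurable maps, where $\omega(x)\in[0,1]$ and $I(x)\subset[-1,1]$ is a nonempty closed interval.

\begin{proposition}\label{pro:agg}
Let $(\omega_k,I_k)$ be countably many candidates, and let $\pi_k>0$ with $\sum_k\pi_k\le1$. From $n$ source pairs one can construct $\widehat f\colon\X\to[-1,1]$ such that, for every $k$,
\[
\E\int\omega_k\dist(\widehat f,I_k)^2\dd\rS\le4\int\omega_k\dist(f,I_k)^2\dd\rS+\frac{32\log(1/\pi_k)}n .
\]
\end{proposition}

\begin{proof}
For $p\in[-1,1]$, let $p+d_k(x,p)$ be the point of $I_k(x)$ nearest to $p$, and put $\psi_k=\omega_kd_k$. Start with $W_{k,0}=\pi_k$. At step $t$, the function $p\mapsto\sum_kW_{k,t-1}\psi_k(x,p)$ is continuous, nonnegative at $-1$ and nonpositive at $1$. Let $p_t(x)$ be its smallest zero, and update
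\[
W_{k,t}=W_{k,t-1}(1+z_{k,t}),\qquad z_{k,t}=\tfrac18\psi_k(x_t,p_t(x_t))\,(y_t-p_t(x_t))\in[-\tfrac12,\tfrac12].
\]
By the choice of $p_t$, the sum $\sum_kW_{k,t}$ does not change. Thus $W_{k,n}\le1$, and $\log(1+z)\ge z-z^2$ gives $\sum_t(z_{k,t}-z_{k,t}^2)\le\log(1/\pi_k)$. Since $z_{k,t}^2\le\omega_kd_k^2/16$, taking expectations yields
\[
\sum_{t=1}^n\E\int\omega_k\big[d_k\,(f-p_t)-\tfrac12d_k^2\big]\dd\rS\le8\log(1/\pi_k),
\]
where $d_k=d_k(x,p_t(x))$. Every $q\in I_k(x)$ satisfies $d_k\,(q-p_t)\ge d_k^2$. Taking $q$ nearest to $f(x)$, we see that the bracket is at least
\[
\tfrac12d_k^2-|d_k|\dist(f,I_k)\ge\tfrac14d_k^2-\dist(f,I_k)^2 .
\]
As $p\mapsto\dist(p,I_k(x))^2$ is convex, $\widehat f=n^{-1}\sum_tp_t$ satisfies the claim.
\end{proof}

We now define the estimator. Replacing $n$ by $\lfloor n/3\rfloor$ changes only constants, so suppose that there are three independent blocks of $n$ pairs. We may also assume that $n$ is large. Let $(x_i)$ and $(x_i')$ be the inputs of the first two blocks, and draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$.

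A \emph{description} consists of
\begin{itemize}
\item numbers $B,A,\lambda,\eta_1,\eta_2$, each an integer power of two, and an integer $1\le n_1\le n$;
\item sets $J\subset\{1,\dots,n\}$ and $D\subset\{1,\dots,n_1\}$, and an integer vector $z$;
\item two finite lists of signed indices from $\{1,\dots,n\}$.
\end{itemize}
Let $\Pi_J$ be the orthogonal projection onto $\operatorname{span}\{K_{x_i}:i\in J\}$, and set
\begin{gather*}
\mathcal T=\{i\le n_1:BU_i\le v(x_i)\}\,\triangle\,D,\qquad Q=\lambda+\frac B{n_1}\sum_{i\in\mathcal T}K_{x_i}\otimes K_{x_i},\\
a_x=K_x-\Pi_JK_x,\qquad c_x=Q^{-1/2}K_x .
\end{gather*}
Let $h_0$ be the element of the range of $\Pi_J$ whose coordinates in the Gram--Schmidt basis are $z/n^2$. With the convention $0/0=0$, the two lists define
\[
h_1=\eta_1\sum\pm a_{x_j'}/\nH{a_{x_j'}},\qquad h_2=\eta_2\sum\pm c_{x_j'}/\nH{c_{x_j'}} .
\]
The description has center $\phi=\phi_1+\phi_2$ and radius $\varrho$, where
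\[
\phi_1=h_0+h_1,\qquad\phi_2=Q^{-1/2}h_2,\qquad\varrho(x)=\eta_1\nH{a_x}+\kappa/n .
\]
Let $I(x)$ be the image of $[\phi(x)-\varrho(x),\phi(x)+\varrho(x)]$ under clipping to $[-1,1]$, and let $I^A(x)$ be its closed $A$-neighborhood in $[-1,1]$. The description contributes the two candidates
\[
(\min\{v,B\}/B,\ I)\qquad\text{and}\qquad(1,\ I^A).
\]

Encode each candidate as a finite string of integers $(k_1,k_2,\dots)$ that lists these data and their lengths, and give it the mass $\pi=\prod_i(2+|k_i|)^{-3}$. The masses sum to at most one, because $\sum_{k\in\mathbb Z}(2+|k|)^{-3}<1/2$. The estimator $\widehat f$ is the output of Proposition~\ref{pro:agg} on the third block. It uses none of the parameters in the assumptions. Averaging over the $U_i$ removes the randomization without increasing the risk.

Let $\ell$ be the larger value of $\log(1/\pi)$ for the two candidates of a description. All integers used below are $O(n^C)$, so each contributes $O(\log n)$ to $\ell$. We round numerical parameters up to powers of two without further comment. We always take $2\Lambda\log n\le B<4\Lambda\log n$, so that
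\begin{equation}\label{eq:tail}
\rT(w>B)\le2n^{-2}.
\end{equation}

\begin{proposition}\label{pro:transfer}
Choose a description independently of the third block. The choice may depend on the unknown distributions. Put
\[
\mathcal W=\int\min\{1,(\phi-f)^2+\varrho^2\}\dd\rT,\qquad\mathcal V=\rS\big(\dist(f,I)>A\big).
\]
Then $\E\nT{\widehat f-f}^2\lesssim\E\big[\mathcal W+\eps A^2+B\mathcal V+B\ell/n\big]$.
\end{proposition}

\begin{proof}
Condition on everything except the third block. Every point of $I$ is within $\min\{2,|\phi-f|+\varrho\}$ of $f$. By this and \eqref{eq:tail}, it suffices to bound $\E\int_{\{w\le B\}}\dist(\widehat f,I)^2\dd\rT$.

On $\{w\le B\}\setminus F$ we have $w\le4\min\{v,B\}$. By Proposition~\ref{pro:agg} for the first candidate, this set contributes at most a constant times
\[
\int\min\{v,B\}\dist(f,I)^2\dd\rS+\frac{B\ell}n\lesssim\mathcal W+\eps A^2+B\mathcal V+\frac{B\ell}n .
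\]
Here we used $v\le4w$ outside $F$, the bound \eqref{eq:bad} on $F\cap\{\dist(f,I)\le A\}$, and $\dist(f,I)\le2$ on the rest.

On $\{w\le B\}\cap F$ we use $\dist(\widehat f,I)\le A+\dist(\widehat f,I^A)$. By \eqref{eq:bad} and Proposition~\ref{pro:agg} for the second candidate, this set contributes at most $10\eps A^2+2B(16\mathcal V+32\ell/n)$.
\end{proof}

To bound $\mathcal V$ we will use $\dist(f,I)\le(|\phi-f|-\varrho)_+$. The next proposition describes any function of $\HH$ at a cost set by the \emph{target} effective dimension, although the description is valid on most of the \emph{source}.

\begin{proposition}\label{pro:one}
Let $\nH g\le R$ and $t\le1$, where $R,R^{-1},t^{-1}\lesssim n^C$. One can choose $J,z,\eta_1$ and the first list, with expected contribution $O(t^{-b}\log n)$ to $\ell$, so that
\[
\E\,\rS(|\phi_1-g|>\varrho)\le\frac{t^{-b}}n,\qquad
\E\int\min\{1,(\phi_1-g)^2+\varrho^2\}\dd\rT\lesssim tR^2+\frac{Bt^{-b}}n .
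\]
\end{proposition}

\begin{proof}
Choose $J$ from the first block by Lemma~\ref{lem:nys}, so that $\E|J|\lesssim t^{-b}$. Round the coordinates of $\Pi_Jg$ to obtain $\nH{h_0-\Pi_Jg}\le1/n$. Apply Lemma~\ref{lem:perc} to $g$ and the features $a_x$ on the second block, with $\eta_1=Rt^{b/2}$. It gives $h_1$ with at most $t^{-b}$ terms. Since $\Pi_Jh_1=0$,
\[
(g-\phi_1)(x)=(\Pi_Jg-h_0)(x)+\langle g-h_1,a_x\rangle_\HH ,
\]
and the first bound follows from that lemma.

On $\{w\le B\}$ we have
\[
w\min\{1,\eta_1^2\nH{a_x}^2\}\le(B+nt\eta_1^2)\min\Big\{1,\frac{w\nH{a_x}^2}{nt}\Big\}.
\]
Lemma~\ref{lem:nys} and \eqref{eq:tail} therefore give $\E\int\min\{1,\varrho^2\}\dd\rT\lesssim tR^2+Bt^{-b}/n$. Finally, the first bound and \eqref{eq:tail} give $\E\,\rT(|\phi_1-g|>\varrho)\lesssim Bt^{-b}/n$.
\end{proof}

The following step is responsible for the rate $\Psi_2$. About $\lambda^{-\alpha}\log n$ target inputs determine $\Sigma+\lambda$ up to constants. Rejection sampling with $v$ produces such a sample except for a fraction $O(\eps)$ of mistakes, and only the mistakes need to be encoded.

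\begin{proposition}\label{pro:two}
Let $\Delta\in\HH$ and $\lambda\le1$ satisfy $\nT\Delta^2+\lambda\nH\Delta^2\le\gamma^2$, where $\gamma,\gamma^{-1},\eps^{-1}\lesssim n^C$. Suppose that $n_1=\lceil C_1B\lambda^{-\alpha}\log n\rceil\le n$, where $C_1$ is a sufficiently large constant. One can choose $D,\eta_2$ and the second list, with expected contribution $O(\log n+\eps\lambda^{-\alpha}\log^2n)$ to $\ell$, so that
\[
\E\,\rS\Big(|\phi_2-\Delta|>\frac{C\gamma}{\sqrt\eps}\Big)\lesssim\frac{1+\eps\lambda^{-\alpha}}n,\qquad
\E\int\min\{1,(\phi_2-\Delta)^2\}\dd\rT\lesssim\gamma^2+\frac1n .
\]
\end{proposition}

\begin{proof}
Let $\widetilde w$ equal $w$ on $F$ and $v$ elsewhere. Then $w/4\le\widetilde w\le4w$, and $\int|\widetilde w-v|\dd\rS\le5\eps$ by \eqref{eq:bad}. Choose $D$ so that $\mathcal T=\{i\le n_1:BU_i\le\widetilde w(x_i)\}$. Then
\[
\E|D|\le5\eps n_1/B\lesssim\eps\lambda^{-\alpha}\log n .
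\]

Write $\Sigma_\lambda=\Sigma+\lambda$. Assumption~\ref{as:emb} says that $K_x\otimes K_x\preceq\Lambda\lambda^{-\alpha}\Sigma_\lambda$ almost everywhere. Since $\Lambda\lambda^{-\alpha}\le n$, \eqref{eq:tail} gives $\int_{\{w>B\}}K_x\otimes K_x\dd\rT\preceq\Sigma_\lambda/2$. Consequently
\[
\tfrac18\Sigma_\lambda\preceq\E Q=\lambda+\int\min\{\widetilde w,B\}\,K_x\otimes K_x\dd\rS\preceq4\Sigma_\lambda .
\]
Apply Lemma~\ref{lem:bern} to $Y_i=(B/n_1)\mathbf 1_{\{i\in\mathcal T\}}\Sigma_\lambda^{-1/2}(K_{x_i}\otimes K_{x_i})\Sigma_\lambda^{-1/2}$. Here $\|Y_i\|\le\Lambda/(C_1\log n)$, and $G=4\Sigma\Sigma_\lambda^{-1}$ has trace at most $4n$. For large $C_1$, with probability at least $1-1/n$,
\begin{equation}\label{eq:Q}
\tfrac1{16}\Sigma_\lambda\preceq Q\preceq5\Sigma_\lambda .
\end{equation}

If \eqref{eq:Q} fails, take the empty list. Otherwise $\nH{Q^{1/2}\Delta}^2\le5\gamma^2$, and $\nH{c_x}^2\le16\Lambda\lambda^{-\alpha}$ almost everywhere. Apply Lemma~\ref{lem:perc} to $Q^{1/2}\Delta$ and the features $c_x$, with $\eta_2^2=\gamma^2\lambda^\alpha/\eps$. It gives $h_2$ with at most $5\eps\lambda^{-\alpha}$ terms. We have $(\Delta-\phi_2)(x)=\langle Q^{1/2}\Delta-h_2,c_x\rangle_\HH$ and $\eta_2\nH{c_x}\lesssim\gamma/\sqrt\eps$, which proves the first bound. The second follows from $\nT{\Delta-\phi_2}^2\le16\nH{Q^{1/2}\Delta-h_2}^2\le80\gamma^2$.
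\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{pro:one} to $g=f_{\lambda_0}$ with $t=\lambda_0$ and $R^2=\Lambda\lambda_0^{s-1}$, and take $\phi_2=0$. By \eqref{eq:approx}, $\E\mathcal W\lesssim B\Psi_0$. With $A=2$ we have $\mathcal V=0$, and Proposition~\ref{pro:transfer} gives
\begin{equation}\label{eq:crude}
\E\nT{\widehat f-f}^2\lesssim\Psi_0\log^2n+\eps .
\end{equation}
This proves the theorem for $s\le\alpha$.

Let $s>\alpha$. If $\eps\le\lambda_0^\alpha$, use the same description with $A^2=C\lambda_0^{s-\alpha}$. Then $\E\mathcal V\le\Psi_0$ by \eqref{eq:approx}, and $\eps A^2\lesssim\Psi_0$, so the risk is $O(\Psi_0\log^2n)$.

It remains to treat $\eps>\lambda_0^\alpha$. Put $\lambda=\min\{\lambda_1,\lambda_2\}$ and $\delta^2=\eps^{1-\theta}\lambda^\theta=\min\{\Psi_1,\Psi_2\}$. With $\tau$ as in \eqref{eq:tau}, the bounds \eqref{eq:approx} become
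\[
\nT{f-f_\tau}^2\le\Lambda\Psi_0,\qquad\lambda\nH{f_\tau}^2\le\Lambda\delta^2,\qquad\|f-f_\tau\|_\infty\lesssim\delta/\sqrt\eps .
\]

\emph{Case $\lambda=\lambda_1$.} Apply Proposition~\ref{pro:one} to $g=f_\tau$ with $t=\lambda$ and $R^2=\Lambda\delta^2/\lambda$. Take $\phi_2=0$ and $A=C\delta/\sqrt\eps$. Since $\lambda^{-b}/n=\delta^2$, Proposition~\ref{pro:transfer} bounds the risk by $C(\Psi_0+\delta^2\log^2n)$.

\emph{Case $\lambda=\lambda_2$.} Now $\eps\lambda^{-\alpha}/n=\delta^2$. If the integer $n_1$ of Proposition~\ref{pro:two} exceeds $n$, then $\eps\lesssim\delta^2\log^2n$, and \eqref{eq:crude} suffices. Otherwise let $\phi_1$ describe $f_{\lambda_0}$ as at the start of the proof. Apply Proposition~\ref{pro:two} to $\Delta=f_\tau-f_{\lambda_0}$ with $\gamma^2=\Lambda(\Psi_0+\delta^2)$, and take $A=C\gamma/\sqrt\eps$ with $C$ large. The decomposition
\[
f-\phi=(f-f_\tau)+(f_{\lambda_0}-\phi_1)+(\Delta-\phi_2)
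\]
gives $\E\mathcal W\lesssim B\gamma^2$ and $\E\mathcal V\lesssim\gamma^2$. Also $\eps A^2\lesssim\gamma^2$ and $\E\ell/n\lesssim\gamma^2\log^2n$. Proposition~\ref{pro:transfer} bounds the risk by $C\gamma^2\log^3n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The hard problems consist of pairs of points on which $f$ takes opposite values. The target favors one point of each pair, and $f$ is constant on the favored points, so $f$ is smooth with respect to the target. The source treats both points equally, so it gives no hint of which one is favored.

Fix $\mu,\lambda>0$ and integers $L,N\ge1$ such that
\begin{equation}\label{eq:cond}
L\mu\le\tfrac12,\qquad N\le\mu\lambda^{-\alpha},\qquad LN\le\lambda^{-b},\qquad L\le\max\{1,\lambda^{\alpha-b}/\mu\}.
\end{equation}
Put $\bar s=\max\{s,\alpha\}=\theta+\alpha(1-\theta)$ and
\[
\delta^2=\mu^{1-\theta}\lambda^\theta,\qquad\lambda_*=\delta^{2/\bar s},\qquad A=\frac\delta{2\sqrt\mu},\qquad\eta=\frac12\Big(\frac{\lambda^\alpha}\mu\Big)^{\frac1{1-\alpha}} .
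\]
The number $\lambda_*$ is a weighted geometric mean of $\lambda$ and $\mu^{1/\alpha}$, so $\lambda\le\lambda_*\le\mu^{1/\alpha}$. Moreover $A,\eta\le1/2$.

Denote the first $L$ unit vectors of $\ell^2$ by $\mathbf e_l$ and the next $LN$ by $\mathbf e_{l,j}$. \emph{Block} $l$ consists of the $N$ pairs of points
\[
x_{l,j,\varsigma}=\sqrt{\lambda_*/\mu}\ \mathbf e_l+\varsigma\sqrt{N\lambda/\mu}\ \mathbf e_{l,j},\qquad 1\le j\le N,\quad\varsigma=\pm1 .
\]
These points lie in $\X_\alpha$, since
\[
\lambda_*/\mu\le\mu^{1/\alpha-1}\le L^{1-1/\alpha},\qquad N\lambda/\mu\le(\mu/N)^{1/\alpha-1}\le(2LN)^{1-1/\alpha}.
\]
Let $\rS$ give mass $\mu/(2N)$ to each of them and the remaining mass to the origin.

For $l\le L$, $u\in\{\pm1\}^N$ and $\sigma=\pm1$, the problem $(l,u,\sigma)$ is defined on block $l$ by
\begin{equation}\label{eq:hard}
f(x_{l,j,\varsigma})=A\varsigma u_j,\qquad
w(x_{l,j,\varsigma})=\begin{cases}2(1-\eta),&\varsigma u_j=\sigma\quad\text{(heavy points)},\\2\eta,&\varsigma u_j=-\sigma\quad\text{(light points)}.\end{cases}
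\end{equation}
Elsewhere $f=0$ and $w=1$. The \emph{null problem} has $f\equiv0$ and $w\equiv1$. In all problems the outputs take the values $\pm1$.

\begin{proposition}\label{pro:class}
Under \eqref{eq:cond}, all these problems belong to $\mathcal P(\mu)$.
\end{proposition}

\begin{proof}
Clearly $0<w\le2$ and $\|w-1\|_{L^1(\rS)}\le\mu$.

\emph{Capacity.} The source covariance operator has the eigenvalue $\lambda_*$ with multiplicity $L$ and the eigenvalue $\lambda$ with multiplicity $LN$. We have $L\lambda_*^b\le1$, because $\lambda_*\le1$ and $\lambda^{\alpha-b}/\mu\le\lambda_*^{\alpha-b}/\lambda_*^\alpha$. Since $w\le2$, it follows that $\NN(t)\le2(L\lambda_*^b+LN\lambda^b)t^{-b}\le4t^{-b}$.

\emph{Embedding.} Fix a block, and relabel its signs so that heavy points, if there are any, have $\varsigma=1$. Any $g\in\HH$ has values $\xi+\varsigma(\zeta+z_j)$ on the block, with $\sum_jz_j=0$, and
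\[
\nT g^2\ge\mu\Big[\frac{(\xi+\zeta)^2}2+\eta(\xi-\zeta)^2+\frac1N\sum_jz_j^2\Big],\qquad
\nH g^2\ge\mu\Big[\frac{\xi^2}{\lambda_*}+\frac{\zeta^2}\lambda+\frac1{N\lambda}\sum_jz_j^2\Big].
\]
The second inequality is an equality when $g$ uses only the coordinates of this block. If $\nT g^2+t\nH g^2\le1$, then
\begin{gather*}
z_j^2\le\frac N\mu\min\Big\{1,\frac\lambda t\Big\}\le t^{-\alpha},\qquad
(\xi+\zeta)^2\le\frac2\mu\min\Big\{1,\frac{\lambda_*}t\Big\}\le2t^{-\alpha},\\
\zeta^2\le\frac1\mu\min\Big\{\frac1{2\eta},\frac\lambda t\Big\}\le\frac{\lambda^\alpha t^{-\alpha}}{\mu(2\eta)^{1-\alpha}}=t^{-\alpha}.
\end{gather*}
On pair $j$ we have $|g|\le|\xi+\zeta|+2|\zeta|+|z_j|$. Hence $\NN_x(t)\le(3+\sqrt2)^2t^{-\alpha}\le20t^{-\alpha}$. At the origin $\NN_x(t)=0$.

\emph{Source condition.} We have $f=\sigma A(\mathbf 1_{\rm block}-2\cdot\mathbf 1_{\rm light})$. The two indicators correspond to $(\xi,\zeta)=(1,0)$ and $(\frac12,-\frac12)$. Their squared norms are $\mu$ and $\mu\eta$ in $L^2(\rT)$, and at most $\mu/\lambda_*$ and $\mu/\lambda$ in $\HH$. H\"older's inequality gives $\|g\|_{[\HH]^{\bar s}}\le\nT g^{1-\bar s}\nH g^{\bar s}$. Also $\eta^{1-\bar s}\lambda^{-\bar s}\le(\lambda^\alpha/\mu)^{1-\theta}\lambda^{-\bar s}=\delta^{-2}$. Therefore
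\[
\|f\|^2_{[\HH]^{\bar s}}\le A^2\mu\big(2\lambda_*^{-\bar s}+8\eta^{1-\bar s}\lambda^{-\bar s}\big)\le\tfrac52 .
\]
All eigenvalues of $L_K$ are at most $2\lambda_*\le1$, so the same bound holds in $[\HH]^s$.
\end{proof}

The law of the source sample does not depend on $\sigma$, and the two targets for $\sigma=\pm1$ average to $\rS$. For an estimator that has no target inputs, we thus have
\begin{equation}\label{eq:sym}
\frac12\sum_{\sigma=\pm1}\big(\text{risk in problem }(l,u,\sigma)\big)=\E\int(\widehat f-f)^2\dd\rS .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The term $\Psi_0$.} Let $N=\lceil\lambda_0^{-b}\rceil$ and $\lambda=N^{-\beta}\asymp\lambda_0$. Let $\rS=\rT$ be uniform on the points $\varsigma\sqrt{N\lambda}\,\mathbf e_j$, where $\mathbf e_1,\dots,\mathbf e_N$ are the first $N$ unit vectors. These points lie in $\X_\alpha$ because $\beta\ge1/\alpha$. Here $\NN_x(t)=\NN(t)=N\lambda/(\lambda+t)\le\min\{t^{-b},t^{-\alpha}\}$. The functions with values $\frac12\lambda^{s/2}\varsigma u_j$ satisfy the source condition, and $n\lambda^s\le N$. Lemma~\ref{lem:assouad} gives the lower bound $c\Psi_0$. Target inputs are uninformative here, since $\rT$ is fixed.

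For the other term we may assume that $\eps>0$, and we set $\mu=\eps/4$. Replacing $\eps$ by $\mu$ changes $\Psi_1$ and $\Psi_2$ by a factor of at most $4$, so we use \eqref{eq:scales} with $\mu$ in place of $\eps$.

\emph{The case $s>\alpha$.} If $\mu\le\lambda_0^\alpha$, then $\Psi_1\le\Psi_0$ and nothing is left to prove. Otherwise take
\[
L=1,\qquad\lambda=\min\{\lambda_1,\lambda_2\}\le\lambda_0,\qquad N=\lfloor\min\{\lambda^{-b},\mu\lambda^{-\alpha}\}\rfloor\ge1 .
\]
Then \eqref{eq:cond} holds and $\delta^2=\min\{\Psi_1,\Psi_2\}$. Since $\lambda\le\lambda_1$ and $\lambda\le\lambda_2$, we have $n\delta^2\le\min\{\lambda^{-b},\mu\lambda^{-\alpha}\}\le2N$. By \eqref{eq:sym} and Lemma~\ref{lem:assouad}, some problem has risk at least $e^{-3/2}\delta^2/8$.

\emph{The case $s\le\alpha$, with $m$ target inputs.} Take $L=1$, $N=(n+m+1)^2$ and $\lambda=\min\{N^{-\beta},(\mu/N)^{1/\alpha}\}$. Then \eqref{eq:cond} holds and $A=1/2$. Draw $u$, $\sigma$ and an index $j_0$ independently and uniformly, and let $x_0$ be the heavy point of pair $j_0$. The average risk is at least $\frac\mu2\E(\widehat f(x_0)-\sigma A)^2$.

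The pair indices of $x_0$ and of the $n+m$ observed inputs are independent of $(u,\sigma)$. With probability at least $1/2$, no pair occurs twice. Condition on such indices. Each observation in the block, and $x_0$ itself, then involves its own coordinate of $u$. After averaging over $u$, all their signs and outputs are independent and uniform, whatever the value of $\sigma$. Thus $\widehat f(x_0)$ is conditionally independent of $\sigma$, and the average risk is at least $\mu A^2/4=\eps/64$.
\end{proof}

\begin{remark}
The problems above have finite support. One can also enforce $t_j\asymp j^{-\beta}$ and $\alpha_0=\alpha$, as assumed in \cite{LG}. To do so, move the mass at the origin to an additional component of $\X$ with orthogonal features, on which $f=0$ and $w=1$. A suitable component is a circle with Fourier eigenvalues of order $j^{-\beta}$, together with atoms of masses proportional to $2^{-i\alpha}$ and eigenvalues proportional to $2^{-i}$. Only the constants change.
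\end{remark}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}[Proof of the lower bound]
As before, put $\mu=\eps/4$ and use \eqref{eq:scales} with $\mu$ in place of $\eps$. By Theorem~\ref{thm:lower} we may assume that $\mu>\lambda_0^\alpha$. Take
\[
\lambda=\lambda_1,\qquad N=\lfloor\min\{\lambda^{-b},\mu\lambda^{-\alpha}\}\rfloor,\qquad L=\max\{1,\lfloor\lambda^{\alpha-b}/(2\mu)\rfloor\}.
\]
Then \eqref{eq:cond} holds, $\delta^2=\Psi_1$, and $LN\ge\lambda^{-b}/8=n\delta^2/8$.

Let $R^*$ be the worst-case risk, and write $|a(x)|^2=\sum_ia_i(x)^2$. The null problem gives $R^*\ge\E\int|a|^2\dd\rS$. For $x=x_{l,j,\varsigma}$, let $n(x)$ be the number of sample inputs in pair $(l,j)$. Put $t(x)=\varsigma\sum_i\varsigma_ia_i(x)$, where the sum is over those inputs and the $\varsigma_i$ are their signs. In problem $(l,u,\sigma)$, the bias at $x$ given the inputs is linear in $u$, and the coefficient of $u_j$ is $-A\varsigma(1-t(x))$. Averaging over $\sigma$, $u$ and $l$ and using \eqref{eq:sym}, we obtain
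\[
R^*\ge\frac{A^2}L\,\E\int_{\rm blocks}(1-t)^2\dd\rS .
\]
Since $1\le\sqrt{n(x)}\,|a(x)|+|1-t(x)|$, the Cauchy--Schwarz inequality gives
\[
|a(x)|^2+\frac{A^2}L(1-t(x))^2\ge\frac1{n(x)+L/A^2}.
\]
Add the two bounds on $R^*$ and apply Jensen's inequality with $\E n(x)=n\mu/N$. This yields
\[
2R^*\ge\frac{L\mu}{n\mu/N+L/A^2}=\Big(\frac n{LN}+\frac4{\delta^2}\Big)^{-1}\ge\frac{\delta^2}{12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Draw $n+1$ source pairs, write $v_i=v(x_i)$ and $w_i=w(x_i)$, and let $\widehat f_{-i}$ be the estimator computed without pair $i$. By exchangeability, the risk equals $\frac1{n+1}\E\sum_iw_i(\widehat f_{-i}-f)^2(x_i)$.

Let $G=(\sqrt{v_iv_j}K(x_i,x_j))_{i,j}$ and $M=G(G+(n+1)\lambda)^{-1}$, so that $0\preceq M\preceq\mathrm{Id}$. Define vectors by $\mathbf f_i=\sqrt{v_i}f(x_i)$ and $\xi_i=\sqrt{v_i}(y_i-f(x_i))$. At $x=x_i$, the criterion \eqref{eq:vaw} is weighted ridge regression on all $n+1$ inputs with $y_i$ replaced by zero. Hence
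\[
\sqrt{v_i}(\widehat f_{-i}-f)(x_i)=(M\mathbf f-\mathbf f)_i+(M\xi)_i-M_{ii}\sqrt{v_i}y_i .
\]
For every $g\in\HH$, the variational property of ridge regression gives
\[
|M\mathbf f-\mathbf f|^2\le\sum_iv_i(f-g)^2(x_i)+(n+1)\lambda\nH g^2 .
\]
Given the inputs, each of the other two terms has second moment at most $\Lambda M_{ii}$.

Let $\widehat\Sigma_w=\frac1{n+1}\sum_iw_iK_{x_i}\otimes K_{x_i}$, and define $\widehat\Sigma_v$ in the same way. Then
\[
\sum_i\frac{w_i}{v_i}M_{ii}=\Tr\big(\widehat\Sigma_w(\widehat\Sigma_v+\lambda)^{-1}\big)\le\Lambda\Tr\big(\widehat\Sigma_w(\widehat\Sigma_w+\lambda)^{-1}\big).
\]
By concavity, the right side has expectation at most $\Lambda\NN(\lambda)$. The risk is therefore at most
\[
3\Lambda\Big[\int v(f-g)^2\dd\rS+\lambda\nH g^2\Big]+\frac{6\Lambda^2\NN(\lambda)}{n+1}.
\]
For $g=f_\tau$, \eqref{eq:approx} and \eqref{eq:bad} bound this by $C(\tau^s+\eps\tau^{s-\alpha}+\lambda\tau^{s-1}+\lambda^{-b}/n)$. If $\eps\le\lambda_0^\alpha$, take $\tau=\lambda=\lambda_0$. Otherwise take $\lambda=\lambda_1$ and $\tau$ as in \eqref{eq:tau}.
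\end{proof}

\subsection{Proof of Theorem~\ref{thm:sob}}

\begin{proof}
Here constants may depend on $K$ and $r$. Let $\eps>0$, $\mu=\eps/4$, $N=(n+m+1)^2$ and $A=1/2$. Place $2N$ equally spaced atoms, grouped in pairs, on a segment of length $h_*$ inside the cube. Let $\rS$ be $(1-\mu)$ times Lebesgue measure, plus mass $\mu/(2N)$ at each atom. Define $f$ and $w$ by \eqref{eq:hard} on the atoms, and let $f=0$ and $w=1$ elsewhere. The numbers $h_*$ and $\eta$ are chosen below. The last argument of Section~\ref{sec:lower} gives the bound $\eps/64$ for any such choice, so we only need to check Assumptions~\ref{as:source}--\ref{as:emb}.

The target dominates half of Lebesgue measure. The Gagliardo--Nirenberg inequality $\|g\|_{\sup}\lesssim\|g\|_{L^2}^{1-b}\|g\|_{H^\nu}^b$ therefore gives $\NN_x(t)\lesssim t^{-b}$ for all $x$ and $t$. This proves Assumptions~\ref{as:cap} and~\ref{as:emb}.

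For the source condition, put $\mathcal K(\varphi,t)=\inf_{g\in\HH}\{\nT{\varphi-g}^2+t\nH g^2\}$. This is nondecreasing in $t$ and at most $\nT\varphi^2$. Expanding in eigenfunctions shows that
\[
\|\varphi\|^2_{[\HH]^s}=\frac{\sin\pi s}\pi\int_0^\infty\mathcal K(\varphi,t)\,t^{-s-1}\dd t .
\]
For $t\le1$, a smooth bump $g$ of height one and radius of order $h=t^{1/(2\nu)}$ satisfies $\|g\|_{L^2}^2+t\nH g^2\lesssim t^b$.

First let $\varphi$ be the indicator of all the atoms. If $h\ge h_*$, one bump equal to $1$ on the segment gives $\mathcal K(\varphi,t)\lesssim t^b$. If $h\le h_*/(8N)$, disjoint bumps at the atoms give $\mathcal K(\varphi,t)\le C_Nt^b$. By monotonicity, a bound of the latter form also holds for intermediate $h$. Hence $\|\varphi\|^2_{[\HH]^s}\le C+C_Nh_*^{2\nu(b-s)}$. Since $s<b$, we can choose $h_*$ so that this is at most $C+1$.

Next, disjoint bumps give $\mathcal K(\mathbf 1_{\rm light},t)\le\min\{\eta,C_{N,h_*}t^b\}$, uniformly in $u$ and $\sigma$. By dominated convergence, $\|\mathbf 1_{\rm light}\|_{[\HH]^s}\le1$ for small $\eta>0$. Thus the norm of $f=\sigma A(\varphi-2\cdot\mathbf 1_{\rm light})$ in $[\HH]^s$ is bounded independently of $n$, $m$ and $\eps$.
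\end{proof}

\appendix
\section{Appendix}

The first lemma collects standard approximation bounds.

\begin{lemma}\label{lem:approx}
Under Assumptions~\ref{as:source} and~\ref{as:emb}, the bounds \eqref{eq:approx} hold for all $\tau>0$.
\end{lemma}

\begin{proof}
The first two bounds follow from the eigenfunction expansion, since $0<s<1$. For the third, $g=f_{t/2}-f_t$ involves only eigenvalues in $(t/2,t]$. Thus, almost everywhere,
\[
g(x)^2\le\NN_x(t)\big(\nT g^2+t\nH g^2\big)\le3\Lambda^2t^{s-\alpha}.
\]
Take square roots and sum over $t=2^{-i}\tau$, $i\ge0$.
\end{proof}

The next lemma is the perceptron mistake bound, converted into a statement about $\rS$.

\begin{lemma}\label{lem:perc}
Let $x\mapsto a_x\in\HH$ be measurable, and let $g\in\HH$, $\eta>0$ and $k=\nH g^2/\eta^2$. Given independent $x_1',\dots,x_n'\sim\rS$, there is $h=\eta\sum\pm a_{x_j'}/\nH{a_{x_j'}}$, with at most $\min\{k,n\}$ terms, such that $\nH{g-h}\le\nH g$ and
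\[
\E\,\rS\big(|\langle g-h,a_x\rangle_\HH|>\eta\nH{a_x}\big)\le k/n .
\]
\end{lemma}

\begin{proof}
Start with $h=0$ and scan the sample. Whenever the current input $x$ satisfies $|\langle g-h,a_x\rangle_\HH|>\eta\nH{a_x}$, add $\pm\eta a_x/\nH{a_x}$ to $h$, with the sign of the inner product. Each update lowers $\nH{g-h}^2$ by more than $\eta^2$, so there are at most $k$ updates. Given the past, the probability of an update is the source measure of the violating set of the current iterate. These $n$ measures therefore have expected sum at most $k$. Choose the iterate for which the measure is smallest.
\end{proof}

The following lemma selects a small set of inputs whose kernel sections approximate those of the target. The selection uses $w$, and it occurs only in the analysis.

\begin{lemma}\label{lem:nys}
Let Assumption~\ref{as:cap} hold, let $t>0$, and let $x_1,\dots,x_n\sim\rS$ be independent. There is a random set $J\subset\{1,\dots,n\}$ with $\E|J|\le e\beta\Lambda t^{-b}$ and
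\[
\E\int\min\Big\{1,\frac{w(x)\nH{K_x-\Pi_JK_x}^2}{nt}\Big\}\dd\rS\le\frac{\E|J|}n .
\]
\end{lemma}

\begin{proof}
Start with $J=\emptyset$. For $i=1,\dots,n$, add $i$ to $J$ with probability equal to the integrand at $x_i$, computed with the current $J$. The integrand decreases as $J$ grows. Summing the $n$ inclusion probabilities therefore proves the displayed inequality.

Let $G=(\sqrt{w(x_i)w(x_j)}K(x_i,x_j)/(nt))_{i,j}$. A Gram determinant is the product of the successive squared distances to the preceding spans. Given the inputs, the probability that the final set equals $J'$ is thus at most the principal minor $\det G_{J'}$. Hence
\[
\E[e^{|J|}\mid x_1,\dots,x_n]\le\sum_{J'}e^{|J'|}\det G_{J'}=\det(\mathrm{Id}+eG).
\]
The matrix $G$ has the same nonzero eigenvalues as $(nt)^{-1}\sum_iw(x_i)K_{x_i}\otimes K_{x_i}$, whose mean is $\Sigma/t$. Jensen's inequality and the concavity of $\log\det$ give
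\[
\E|J|\le\sum_j\log(1+et_j/t)=\int_{t/e}^\infty\NN(\lambda)\frac{\mathrm d\lambda}\lambda\le e\beta\Lambda t^{-b}.\qedhere
\]
\end{proof}

We also need a consequence of the matrix Bernstein inequality.

\begin{lemma}\label{lem:bern}
There is an absolute constant $c>0$ with the following property. Let $Y_i$ be finitely many independent positive operators of rank at most one on $\HH$, with $\|Y_i\|\le u\le c$. Suppose that $\sum_i\E Y_i\preceq G$, where $G$ is trace class and $\|G\|\le4$. Then
\[
\mathbb P\Big(\Big\|\sum_i(Y_i-\E Y_i)\Big\|>\frac1{16}\Big)\le8(1+\Tr G)e^{-c/u}.
\]
\end{lemma}

\begin{proof}
Theorem~7.7.1 of \cite{Tropp}, applied with both signs, states the following. If $Z_i$ are independent centered symmetric matrices with $\|Z_i\|\le u$ and $\sum_i\E Z_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+u/3$,
\[
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le\frac{8\Tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+ut/3}\Big).
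\]
Take $Z_i=Y_i-\E Y_i$, $t=1/16$ and $V=uG'$, where $G'$ is $G$ with one largest eigenvalue raised to $4$. In infinite dimension, apply the result to the compressions onto the span of the first $k$ vectors of an eigenbasis of $G'$, and let $k\to\infty$. This is valid because $(PZ_iP)^2\preceq PZ_i^2P$ for every orthogonal projection $P$.
\end{proof}

The last lemma is Assouad's argument in the form used above.

\begin{lemma}\label{lem:assouad}
Let $\rS$ give mass $\mu/(2N)$ to each of $2N$ points $x_{j,\varsigma}$, and let $0<A\le1/2$. For $u\in\{\pm1\}^N$, let $f_u(x_{j,\varsigma})=A\varsigma u_j$ and $f_u=0$ elsewhere, and let the outputs take the values $\pm1$ with conditional mean $f_u$. Then every estimator satisfies
\[
2^{-N}\sum_u\E_u\int(\widehat f-f_u)^2\dd\rS\ge\frac{\mu A^2}2\exp\Big(-\frac{3n\mu A^2}N\Big).
\]
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the laws of the sample for two sign vectors that differ only in coordinate $j$. Then
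\[
\mathrm{KL}(P,P')=\frac{n\mu}NA\log\frac{1+A}{1-A}\le\frac{3n\mu A^2}N .
\]
At either point of pair $j$, the average of the two mean squared errors is at least $A^2\int\min\{\mathrm dP,\mathrm dP'\}$. By Lemma~2.6 of \cite{Tsy}, $\int\min\{\mathrm dP,\mathrm dP'\}\ge\frac12e^{-\mathrm{KL}(P,P')}$. Average over the other coordinates and sum over the $2N$ points.
\end{proof}

\end{document}
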